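# When Kernel Selection Overfits: Limits of Large-Deviation Prediction in Wide Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Papagiannouli, Trevisan and Zito proposed predicting with the minimizer of the posterior large-deviation rate of a wide Gaussian network, with the prior rate acting as a complexity penalty. We determine when this penalty controls label noise. We consider $m$ labels with standard Gaussian noise on a regular grid in $[0,1]^d$, and a network with $k$ hidden layers. Both $d$ and $k$ are fixed, and the width tends to infinity before $m$.

For every non-affine Lipschitz activation, the predictor is inconsistent when $k\ge2$ and $dk\ge3$. It asymptotically interpolates the noise when $k\ge2$ and $dk\ge4$. The first region cannot be enlarged: on targets of bounded rate, $\tanh$ networks are consistent everywhere outside it. ReLU networks are consistent exactly when $dk\le2$. For both activations we find the worst-case error of every consistent case up to logarithms. Retuning the temperature restores consistency, but for large $k$ the best error exponent is of order $1/k$, even for a constant target.

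## 1 Introduction

A wide Bayesian network with the usual scaling performs regression with a fixed kernel, the NNGP kernel. If the output is rescaled and the likelihood is tempered by the width, the kernel can respond to the data. Papagiannouli, Trevisan and Zito [1] describe this regime by large deviations. The posterior concentrates on minimizers of the training loss plus the prior rate, and the prior rate is itself an infimum over hidden kernels. They interpret the rate as a form of capacity control and test the resulting MAP predictor with one hidden layer and six scalar inputs. They list larger datasets and comparisons with fixed kernels as future work.

We ask: *does the rate function still control capacity when the dataset is large and noisy?*

Fitting $m$ noisy labels reduces the loss by about $m/2$. The answer therefore depends on whether noise has a rate much smaller than $m$. We show that with two or more hidden layers it does, except for scalar inputs and at most three layers. A few first-layer neurons with large weights make the kernel rough. Every later layer then amplifies the one direction that encodes the labels. The amplification factors multiply, while their costs add. This needs neither homogeneity nor a kink in the activation, so it applies to $\tanh$ as well as to ReLU.

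*Contributions.* For fixed $d$ and $k$, in the grid model of Section 2, we prove the following.

1. For every non-affine Lipschitz activation, the MAP predictor is inconsistent if $k\ge2$ and $dk\ge3$. The NNGP predictor is consistent on its own RKHS ball for all $d$ and $k$.
2. For the sigmoid and rectifier activations defined below, we decide consistency for every pair $(d,k)$. In the consistent cases we give matching error bounds up to logarithms.
3. For deep networks, no temperature gives an error exponent larger than $O(1/k)$ on targets that stay away from zero. This holds even if the temperature is chosen after seeing the data and the target.

When $k\ge2$ and $dk\ge4$, we also construct an input distribution for which the test error under i.i.d. sampling does not tend to zero.

*Organization.* Section 2 defines the predictor, and Section 3 discusses earlier work. Section 4 states the results, first for a fixed kernel and then for networks. Section 5 works through examples. The proofs are in the appendices.

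## 2 A variational formulation of regression

Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and not affine. Consider the network

$$
h^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad h^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(h^{(\ell)}(x))+b^{(\ell+1)},\quad 1\le\ell\le k,
$$

with $k$ hidden layers of width $n$ and a scalar output. In the notation of [1], $L=k+1$. The parameters are independent centered Gaussians. Weights have variance one over the fan-in, and biases have variance one.

*Prior rate.* Fix a finite set $\mathcal X\subset[0,1]^d$. A kernel is a positive semidefinite matrix indexed by $\mathcal X$. Its RKHS norm is $\|h\|_\kappa=\sup\{\langle\lambda,h\rangle:\lambda^\top\kappa\lambda\le1\}$. To account for the bias, write $\kappa+1$ for $\kappa$ with one added to each entry, and put $P_\kappa=\mathcal N(0,\kappa+1)$. The layer cost is

$$
J(\kappa'|\kappa)=\sup_{\Lambda=\Lambda^\top}\Big\{\operatorname{tr}(\Lambda\kappa')-\log\mathbb E_{g\sim P_\kappa}e^{\sigma(g)^\top\Lambda\sigma(g)}\Big\}\ \ge0 .
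$$

With $\kappa^{(0)}(x,x')=x\cdot x'/d$, the prior rate of $n^{-1/2}h^{(k+1)}$ is

$$
I(h)=\inf_{\kappa^{(1)},\dots,\kappa^{(k)}}\Big\{\sum_{\ell=1}^kJ(\kappa^{(\ell)}|\kappa^{(\ell-1)})+\tfrac12\|h\|^2_{\kappa^{(k)}+1}\Big\}.\tag{2.1}
$$

We take (2.1) as the definition of $I$. The large-deviation principle [1–5] is used only to interpret it and to ensure that minimizers exist. The NNGP kernels have zero layer costs. We denote the last one by $\kappa_0$, so $I(h)\le\frac12\|h\|^2_{\kappa_0+1}$.

*Data and predictor.* For an integer $N$, divide $[0,1]^d$ into $N^d$ cubes of side $1/N$, called *$N$-cells*. Unless stated otherwise, $\mathcal X$ consists of the $m=M^d$ centers of the $M$-cells, where $M$ is a power of two. We observe

$$
y=f+\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}_m).
$$

A *MAP predictor at temperature $T>0$* is any

$$
\hat h\in\arg\min_h\Big\{\tfrac12|y-h|^2+T\,I(h)\Big\}.\tag{2.2}
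$$

The predictor of [1] has $T=1$. For fixed data, the posterior with likelihood $\exp(-n|y-h|^2/2T)$ concentrates on these minimizers as $n\to\infty$.

We measure error by $\operatorname{err}(h)=|h-f|^2/m$. This is the excess risk on a fresh label at a uniformly chosen grid point. The predictor is *consistent* if, for each $B$, its error tends to zero in probability, uniformly over targets with $I(f)\le B$.

Constants $c,C>0$ depend only on $d,k,\sigma,B$. We write $a\lesssim b$ for $a\le Cb(\log m)^C$. "With high probability" means with probability tending to one as $m\to\infty$. All statements hold for every minimizer in (2.2).

## 3 Learning-theoretic interpretation and connections

*Large deviations and adaptive kernels.* The prior rate was derived by Macci, Pacchiarotti and Torrisi [2], with extensions in [3–5]. Closely related variational descriptions of the posterior appear in Yang et al. [6] and Lauditi, Bordelon and Pehlevan [7]. These limits keep the dataset fixed. We know of no earlier result deciding whether (2.2) is consistent for deep networks as the dataset grows.

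*Learnability.* The closest statistical result is by Vaintrob and Hänni [8]. For bounded activations on the Boolean cube, they show that a polynomial prior cost is equivalent to learnability from polynomially many samples, at a suitably chosen temperature. Their bounds on the cost of memorization are at least linear in the number of inputs. Overfitting at $T=1$ requires a sublinear bound, which we prove. We also give lower bounds valid at every temperature.

*Weight decay.* The smoothness index $(d+3)/2$ that enters our exponents is familiar from shallow ReLU networks [9, 10]. For homogeneous activations, the weight-decay cost grows like the amplitude to the power $2/(k+1)$ [11]. The same exponent appears for the linear rate function in [1, Appendix C]. Norm-bounded deep classes are studied in [12]. The rate (2.1) also contains the Gaussian fluctuations of every hidden layer. These must be controlled in both directions, and our construction does so without homogeneity.

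*Overfitting by Bayesian rules.* Ober, Rasmussen and van der Wilk [13] observed overfitting in deep kernel learning. Zhu, Ohannessian and Srebro [14] prove worst-case inconsistency of PAC-Bayes rules in noisy classification. Here the prior is the standard Gaussian one, and the failure already occurs for the zero target.

*Borrowed tools.* Lemma B.1 is a quantitative form of the ridgelet reconstruction formula [15]. Appendix C uses Chanturiya's modulus of variation [16]. Its stability under $g\mapsto g_+$ is a discrete relative of Savaré's theorem [17]. The passage from complexity bounds to error bounds follows the usual analysis of penalized least squares [18].

## 4 Gaussian Processes and Gaussian Neural Networks

### Fixed kernels

The NNGP predictor is $h_0=\kappa(\kappa+\mathrm{Id})^{-1}y$, with $\kappa=\kappa_0+1$. It solves (2.2) at $T=1$ when the kernels are frozen. The following elementary bound is our baseline.

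**Proposition 4.1** (NNGP baseline). *For all $d,k,\sigma$, if $\frac12\|f\|^2_{\kappa_0+1}\le B$, then $\mathbb E\operatorname{err}(h_0)\le Cm^{-2/(d+2)}$.*

### Selected kernels

*The cost of oscillation.* Put

$$
\eta=\min\{1,2/d\},\qquad \alpha=\frac{d+3}{d(k+\eta)} .
$$

Then $\alpha<1$ exactly when $k\ge2$ and $dk\ge4$. Also $\alpha=1$ exactly when $(d,k)=(1,3)$.

Fix $\Omega\in C_c^\infty((0,1)^d)$ with $0\le\Omega\le1$ and $\Omega=1$ on $[\frac14,\frac34]^d$. Let $\Omega_q$ be its rescaled copy on the $N$-cell $q$. For $s\in[-1,1]^{N^d}$, set $\varphi_s=\sum_qs_q\Omega_q$.

We use two classes of activations for the sharp results. In both, $\sigma'$ is required to have bounded variation.

- A *sigmoid* is non-constant and itself has bounded variation. Examples are $\tanh$, erf and the logistic function.
- A *rectifier* has $\sigma'(-\infty)=0$ and $\sigma'(+\infty)=1$. Examples are ReLU, GELU, SiLU and softplus.

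**Theorem 4.2** (Oscillating predictors are cheap). *Let $\sigma$ be any non-affine Lipschitz function. Let $N$ be a positive integer, and let $r$ and $A>0$ satisfy*

$$
1\le r\le N^d,\qquad A^2\le r,\qquad A^2N^{d+3}\le r^{k+\eta}.\tag{4.1}
$$

*There is a function $\Psi:[0,1]^d\times[-1,1]\to\mathbb R$, continuous and odd in its second variable, with $t\le\Psi(x,t)\le Ct$ for $t\in[0,1]$, such that*

$$
h_s(x)=A\,\Psi(x,\varphi_s(x))\quad\text{satisfies}\quad I(h_s)\le Cr
$$

*for every $s$ and on every finite input set. If $\sigma$ is a rectifier and $k=1$, the same holds with $\eta$ replaced by $1$.*

*Inconsistency.* Choosing $s$ according to the noise gives the main lower bound.

**Theorem 4.3** (No Lipschitz activation escapes). *Let $\sigma$ be any non-affine Lipschitz function, and let $T=1$.*

*(a) Suppose $k\ge2$, $dk\ge4$ and $|f|_\infty\le B$. With high probability,*

$$
I(y)\le m^\alpha\log m\qquad\text{and}\qquad|y-\hat h|^2\le2m^\alpha\log m .
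$$

*Hence $\operatorname{err}(\hat h)\to1$ in probability.*

*(b) If $(d,k)=(1,3)$ and $f=0$, then $\operatorname{err}(\hat h)\ge c$ with high probability.*

The failure can also be seen away from the training inputs. Given a sample $(x_i,y_i)_{i\le m}$, call a measurable $\hat h:[0,1]^d\to\mathbb R$ a *MAP extension* if, for every $x$, its restriction to $\{x_1,\dots,x_m,x\}$ minimizes $\frac12\sum_i(y_i-h(x_i))^2+I(h)$. This is the test-point prediction of [1].

**Corollary 4.4** (Test error). *Suppose $k\ge2$ and $dk\ge4$. There are a probability measure $\mu$ on $[0,1]^d$ and sample sizes $m_j\to\infty$ with the following property. If the $x_i\sim\mu$ and $y_i\sim\mathcal N(0,1)$ are all independent, then with high probability along $m_j$, every MAP extension has $\int\hat h^2\,d\mu\ge1/3$.*

*Sharpness.* Theorem 4.3 leaves the cases $k=1$ and $(d,k)=(1,2)$. The next result settles them for the two standard classes.

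**Theorem 4.5** (Phase diagram). *At $T=1$, the error is as follows.*

| $(d,k)$ | Sigmoid | Rectifier |
|---|---|---|
| $(1,1)$ | $m^{-2/3}$ | $m^{-2/3}$ |
| $(1,2)$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $(2,1)$ | $m^{-1/3}$ | $m^{-1/3}$ |
| $(3,1)$ | $m^{-1/4}$ | $\ge c$ |
| $d\ge4,\ k=1$ | $m^{-1/(d+1)}$ | $\to1$ |
| $(1,3)$ | $\ge c$ | $\ge c$ |
| $k\ge2,\ dk\ge4$ | $\to1$ | $\to1$ |

*An entry $m^{-\beta}$ means that, with high probability, $\operatorname{err}(\hat h)\lesssim m^{-\beta}$ for all $f$ with $I(f)\le B$, and $\operatorname{err}(\hat h)\gtrsim m^{-\beta}$ for $f=0$. The entry "$\ge c$" holds with high probability for $f=0$. The entry "$\to1$" holds in probability for uniformly bounded targets.*

Thus the region in Theorem 4.3 is the largest one on which all non-affine Lipschitz activations fail.

*Changing the temperature.* A larger $T$ suppresses the noise, but it also shrinks the signal.

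**Theorem 4.6** (The optimal exponent is of order $1/k$). *Let $\sigma$ be any non-affine Lipschitz function, and suppose $I(f)\le B$.*

*(a) Suppose $\alpha<1/2$ and $|f|^2\ge m/B$. With high probability, simultaneously for all $T>0$,*

$$
\operatorname{err}(\hat h)\ge c\,m^{-2\alpha}(\log m)^{-2}.
$$

*(b) For all $d$ and $k$, let $\tau=\frac{2}{(d+1)(k+3)}$ and $T=m^{1-\tau}$. Then $\operatorname{err}(\hat h)\le Cm^{-\tau}$ with high probability.*

Part (a) applies to the constant target $f\equiv1$, which has $I(f)\le\frac12$. Since $2\alpha<2(d+3)/(dk)$, the two exponents have the same order in $k$.

## 5 Examples

*One hidden layer and scalar inputs.* The experiments of [1] lie in the first row of the table. In every other row, the error at $f=0$ is polynomially larger than the NNGP bound of Proposition 4.1.

*Two hidden layers in the plane.* Here $\alpha=5/6$. For any non-affine Lipschitz activation, memorizing all $m$ labels costs at most $m^{5/6}\log m$ with high probability. The MAP predictor therefore reproduces the noise, while the NNGP error is $O(m^{-1/2})$.

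*Twelve hidden layers on the line.* Here $\alpha=4/13$. For the constant target, every temperature gives error $\gtrsim m^{-8/13}$. The untuned NNGP predictor has error $O(m^{-2/3})$. In general, such a gap occurs once $k\ge(d+2)(d+3)/d$.

## 6 Conclusion

At the temperature used in [1], the rate function controls noise only for one hidden layer, or for two hidden layers with scalar inputs. For ReLU it also requires $d\le2$. In deep networks, retuning the temperature gives convergence with an exponent that vanishes with depth.

These results take the width to infinity first and do not say how wide a network must be to show the effect. The measure in Corollary 4.4 is specially constructed, and we do not determine the test error for inputs with a density. Theorem 4.6 determines the optimal exponent only up to a factor depending on $d$.

## References

1. K. Papagiannouli, D. Trevisan, G. P. Zito. Beyond NNGP: Large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.
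2. C. Macci, B. Pacchiarotti, G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.
3. Q. Vogel. Large deviations of Gaussian neural networks with ReLU activation. arXiv:2405.16958.
4. L. Andreis, F. Bassetti, C. Hirsch. LDP for the covariance process in fully connected neural networks. Preprint, 2025.
5. C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi, D. Trevisan. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276.
6. A. X. Yang, M. Robeyns, E. Milsom, B. Anson, N. Schoots, L. Aitchison. A theory of representation learning gives a deep generalisation of kernel methods. arXiv:2108.13097.
7. C. Lauditi, B. Bordelon, C. Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. arXiv:2502.07998.
8. D. Vaintrob, K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
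9. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
10. R. Parhi, R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inf. Theory* 69, 2023.
11. A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.
12. J. Nakhleh, R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.
13. S. W. Ober, C. E. Rasmussen, M. van der Wilk. The promises and pitfalls of deep kernel learning. arXiv:2102.12108.
14. X. Zhu, M. I. Ohannessian, N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.
15. S. Sonoda, N. Murata. Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.* 43, 2017.
16. Z. A. Chanturiya. The modulus of variation of a function and its application in the theory of Fourier series. *Dokl. Akad. Nauk SSSR* 214, 1974.
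17. G. Savaré. On the regularity of the positive part of functions. *Nonlinear Anal.* 27, 1996.
18. E. Mammen, S. van de Geer. Locally adaptive regression splines. *Ann. Statist.* 25, 1997.

## Appendix A. A short calculus for layer costs

**Lemma A.1** (Upper bounds on $J$).

*(i) Let $g$ have law $Q$, with $\mathrm{KL}(Q\|P_\kappa)<\infty$, and let $\kappa'=\mathbb E\,\sigma(g)\sigma(g)^\top$. Then $J(\kappa'|\kappa)\le\mathrm{KL}(Q\|P_\kappa)$. For any square-integrable variable $a$ on the same space, $\|\mathbb E[a\,\sigma(g)]\|_{\kappa'}^2\le\mathbb Ea^2$.*

*(ii) Let $\sigma$ be a rectifier and $U$ a random vector with $\mathbb E\|U\|^2_{\kappa+1}<\infty$. Then*

$$
J\big(\mathbb E_{P_\kappa}\sigma(g)\sigma(g)^\top+\mathbb E\,U_+U_+^\top\,\big|\,\kappa\big)\le\tfrac12\mathbb E\|U\|_{\kappa+1}^2 .
$$

*Proof.* Part (i) follows from the entropy inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ and from Cauchy–Schwarz.

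For (ii), fix $\Lambda$ with finite exponential moment. As $|g|\to\infty$,

$$
\sigma(g)^\top\Lambda\sigma(g)=g_+^\top\Lambda g_++o(|g|^2).
$$

It follows that $u_+^\top\Lambda u_+\le\frac12\|u\|^2_{\kappa+1}$ for all $u$ in the range of $\kappa+1$. Otherwise the Gaussian integral would diverge on a cone around $u$. Average this inequality over $U$, and use Jensen's inequality for the remaining terms. ∎

**Lemma A.2** (Lower bounds on $J$). *Suppose that, under $P_\kappa$, we have $|\langle\lambda,\sigma(g)\rangle|\le a+bZ$, where $a,b\ge0$ are constants and $\mathbb Ee^{Z^2}\le e$. If $J(\kappa'|\kappa)<\infty$, then*

$$
\lambda^\top\kappa'\lambda\le2a^2+2b^2\big(1+J(\kappa'|\kappa)\big).
$$

*Proof.* For $b>0$, take $\Lambda=\lambda\lambda^\top/(2b^2)$. The exponent in the definition of $J$ is then at most $a^2/b^2+Z^2$. For $b=0$, take a limit. ∎

Call a chain of kernels *$R$-bounded* if $1+\sum_\ell J(\kappa^{(\ell)}|\kappa^{(\ell-1)})\le R$. Apply Lemma A.2 to point evaluations and their differences, taking $Z$ to be half the absolute value of a standard Gaussian. Induction on $\ell$ gives

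$$
\kappa^{(\ell)}(x,x)+1\le CR^\ell,\qquad \kappa^{(\ell)}(x,x)-2\kappa^{(\ell)}(x,x')+\kappa^{(\ell)}(x',x')\le CR^\ell|x-x'|^2.\tag{A.1}
$$

If $I(h)+2\le R$, there is an $R$-bounded chain with $\|h\|^2_{\kappa^{(k)}+1}\le2R$. For that chain,

$$
\langle\lambda,h\rangle^2\le2R\,\lambda^\top(\kappa^{(k)}+1)\lambda\quad\text{for all }\lambda.\tag{A.2}
$$

In particular, on any finite input set,

$$
|h(x)|\le CR^{(k+1)/2},\qquad|h(x)-h(x')|\le CR^{(k+1)/2}|x-x'|.\tag{A.3}
$$

On the grid, for $N$ a power of two, let $\Pi_N$ be the orthogonal projection onto vectors that are affine on each $N$-cell. Its rank is at most $(d+1)N^d$, and $\Pi_N=\mathrm{Id}$ for $N\ge M$. Gaussian tail bounds give, with high probability,

$$
m/2\le|\xi|^2\le2m,\qquad|\xi|_\infty\le2\sqrt{\log m},\qquad|\Pi_N\xi|^2\le CN^d\log m\ \ \text{for all }N.\tag{A.4}
$$

Finally, comparing $\hat h$ with $f$ in (2.2) gives, for $e=\hat h-f$,

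$$
\tfrac12|e|^2+T\,I(\hat h)\le T\,I(f)+\langle\xi,e\rangle.\tag{A.5}
$$

## Appendix B. Proofs of the lower bounds

### B.1 Two lemmas on the activation

Write $\theta=(w,b)\in\mathbb R^{d+1}$. Let $\pi_N$ be the probability measure with density

$$
c\,N^{-(d+1)}\big(1+|\theta|^2/N^2\big)^{-(d+2)}.
$$

This density is bounded, and $\int|\theta|^2d\pi_N\le CN^2$. Hence $\mathrm{KL}(\pi_N\|Q_0)\le CN^2$, where $Q_0$ is the Gaussian prior of a first-layer neuron.

**Lemma B.1** (Ridgelet representation). *For every $s$ there is a function $a$ such that*

$$
\varphi_s(x)=\int a(\theta)\,\sigma(w\cdot x+b)\,d\pi_N(\theta),\qquad\int a^2\,d\pi_N\le CN^{d+1}.
$$

*Proof.* Write $\varphi=\varphi_s$ and $\hat\varphi(\omega)=\int\varphi(x)e^{-i\omega\cdot x}dx$. Since $\sigma$ is Lipschitz and not affine, it is not a polynomial. Its distributional Fourier transform is therefore not supported at the origin. Choose $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ with

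$$
(2\pi)^d\big\langle\hat\sigma,\ \chi(\zeta)|\zeta|^{-d}\big\rangle=1 .
$$

Define the Schwartz function

$$
a_0(w,b)=\int e^{-i\zeta b}\chi(\zeta)\hat\varphi(\zeta w)\,d\zeta .
$$

By the definition of $\hat\sigma$,

$$
\int a_0(w,b)\,\sigma(w\cdot x+b)\,db=\big\langle\hat\sigma,\ \chi(\zeta)\hat\varphi(\zeta w)e^{i\zeta w\cdot x}\big\rangle .
$$

The test function and all its $\zeta$-derivatives decay rapidly in $w$, so we may integrate in $w$ inside the pairing. Fourier inversion then gives

$$
\int a_0(\theta)\,\sigma(w\cdot x+b)\,d\theta=\varphi(x).
$$

To bound $a_0$, use Plancherel's identity in $b$ and substitute $\omega=\zeta w$. Multiplication by $b$ becomes $\partial_\zeta$, which produces at most one factor of $w$. Also $|\zeta|$ is bounded above and below on the support of $\chi$. Thus

$$
\begin{aligned}
\int\Big(1+\frac{|\theta|^2}{N^2}\Big)^{d+2}|a_0|^2\,d\theta
&\le C\sum_{|\beta|\le d+2}\int\Big(1+\frac{|\omega|}{N}\Big)^{2(d+2)}|\partial^\beta\hat\varphi(\omega)|^2\,d\omega\\
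&\le C\sum_{|\beta|,|\beta'|\le d+2}N^{-2|\beta'|}\,\|\partial^{\beta'}(x^\beta\varphi)\|_{L^2}^2\ \le\ C .
\end{aligned}
$$

The last step uses that $\varphi$ is supported in $[0,1]^d$ and $|\partial^{\beta'}\varphi|\le CN^{|\beta'|}$. Take $a$ to be $\operatorname{Re}a_0$ divided by the density of $\pi_N$. ∎

The next lemma shows that a layer can transmit a small signal through Gaussian noise of any bounded variance. Let $b$ and $\zeta$ be standard Gaussians and $\varepsilon$ a uniform sign, all independent.

**Lemma B.2** (Transmission). *For every $V<\infty$ there are a function $a$ with $\mathbb Ea(b)^2<\infty$ and constants $u_0\in(0,1]$ and $C_V$ such that*

$$
F(v,t)=\mathbb E\big[\varepsilon\,a(b)\,\sigma(\sqrt v\,\zeta+b+\varepsilon t)\big]
$$

*satisfies $t\le F(v,t)\le C_Vt$ for $v\in[0,V]$ and $t\in[0,u_0]$. The function $F$ is continuous and odd in $t$.*

*Proof.* Put $g_v=\sigma'*\mathcal N(0,v)$. By bounded convergence, $v\mapsto g_v$ is continuous from $[0,V]$ to $L^2(\mathcal N(0,1))$. The mixtures $\int g_v\,d\nu(v)$, over probability measures $\nu$ on $[0,V]$, thus form a compact convex set.

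This set does not contain zero. Indeed, the Fourier transform of such a mixture is $\widehat{\sigma'}$ times the smooth positive function $\int e^{-v\omega^2/2}d\nu(v)$, and $\sigma'\ne0$.

A suitable multiple $a$ of the point of minimal norm in this set satisfies $\mathbb E[a(b)g_v(b)]\ge2$ for all $v\in[0,V]$. We have $|g_v|\le\operatorname{Lip}(\sigma)$, and $a$ times the Gaussian density is integrable. Continuity of translations in $L^1$ gives $u_0$ such that

$$
\mathbb E[a(b)g_v(b+t')]\ge1\qquad\text{for }|t'|\le u_0,\ v\in[0,V].
$$

The claims now follow from

$$
F(v,t)=\tfrac12\int_{-t}^t\mathbb E[a(b)g_v(b+t')]\,dt' .\qquad∎
$$

### B.2 Proof of Theorem 4.2

*Step 1: a rough first layer.* Put $p=r^\eta/N^2$. Since $r\le N^d$, we have $p\le1$. Let $\kappa^{(1)}$ be the kernel of $\sigma(w\cdot x+b)$ when

$$
\theta\sim(1-p)Q_0+p\,\pi_N .
$$

By Lemma A.1(i), convexity of relative entropy and data processing, its layer cost is at most $CpN^2\le Cr$. Lemma B.1 gives

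$$
\|\varphi_s\|^2_{\kappa^{(1)}}\le CK,\qquad K=N^{d+1}/p=N^{d+3}/r^\eta .
$$

If $k=1$, take $\Psi(x,t)=t$. The result follows because $A^2K\le r$.

For a rectifier with $k=1$, take instead $p=r/N^2$, which may exceed one. Apply Lemma A.1(ii) with $U(x)=\sqrt p\,(w\cdot x+b)$ and $\theta\sim\pi_N$. The layer cost is again at most $Cr$. Lemma B.1, applied to ReLU, gives the same norm bound with $\eta=1$.

From now on assume $k\ge2$.

*Step 2: reducing the noise in the second layer.* Let $G$ be a centered Gaussian field with covariance $\kappa^{(1)}$. Under the mixture in Step 1, $\mathbb E|\theta|^2\le Cr^\eta$. Therefore

$$
\mathbb EG(x)^2\le Cr^\eta,\qquad\mathbb E\big(G(x)-G(x')\big)^2\le Cr^\eta|x-x'|^2 .
$$

Let $\mathcal Z\subset[0,1]^d$ be a regular grid of mesh $1/\lceil r^{\eta/2}\rceil$. It has at most $Cr^{\eta d/2}\le Cr$ points. Reweight the law of $G$ by $\exp(-\frac12\sum_{z\in\mathcal Z}G(z)^2)$.

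The result is a centered Gaussian law with covariance $\tilde\kappa\preceq\kappa^{(1)}$, and $\tilde\kappa(z,z)\le1$ for $z\in\mathcal Z$. Comparing $x$ with its nearest point of $\mathcal Z$ gives $\tilde\kappa(x,x)\le C$ for all $x$.

The density of the new law is at most $\det(\mathrm{Id}+\kappa^{(1)}_{\mathcal Z\mathcal Z})^{1/2}$. To bound this determinant, order $\mathcal Z$ so that consecutive points are neighbors. The matrix is the covariance of $(G(z_i)+\zeta_i)_i$, with independent standard Gaussians $\zeta_i$. Passing to the first coordinate and the successive differences preserves the determinant. The resulting variances are at most $Cr$ for the first coordinate and $C$ for the others. Hadamard's inequality now shows that, on every finite input set,

$$
\mathrm{KL}\big(\mathcal N(0,\tilde\kappa)\,\|\,\mathcal N(0,\kappa^{(1)})\big)\le Cr.\tag{B.1}
$$

*Step 3: amplification.* Put $K_\ell=\max\{1,K/r^{\ell-1}\}$. We construct kernels $\kappa^{(\ell)}$ and functions $f_\ell(x)=\Psi_\ell(x,\varphi_s(x))$ with

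$$
\|f_\ell\|^2_{\kappa^{(\ell)}}\le CK_\ell .
$$

Each $\Psi_\ell$ will have the properties required of $\Psi$ and will not depend on $s$. We start with $f_1=\varphi_s$.

Given layer $\ell<k$, let $G_\ell$ be centered Gaussian with covariance $\tilde\kappa$ if $\ell=1$, and $\kappa^{(\ell)}$ otherwise. Write $v_\ell(x)=\mathbb EG_\ell(x)^2$. As part of the induction, $v_\ell$ is bounded by a constant $V_\ell$, and $v_\ell(x)$ depends on $s$ only through $|\varphi_s(x)|$, continuously. This holds for $\ell=1$ by Step 2.

Apply Lemma B.2 with $V=V_\ell$. Choose a constant $\delta>0$ so small that

$$
u=\delta K_{\ell+1}^{-1/2}f_\ell\quad\text{satisfies}\quad|u|_\infty\le u_0 .
$$

Then $\|u\|^2_{\kappa^{(\ell)}}\le CK_\ell/K_{\ell+1}\le Cr$. With $b$ and $\varepsilon$ independent of $G_\ell$, define

$$
g=G_\ell+b+\varepsilon u,\qquad\kappa^{(\ell+1)}=\mathbb E\,\sigma(g)\sigma(g)^\top .
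$$

Shifting a centered Gaussian by $\pm u$ increases its relative entropy with respect to $\mathcal N(0,\kappa^{(\ell)})$ by $\frac12\|u\|^2_{\kappa^{(\ell)}}$. By convexity, data processing and (B.1), the law of $g$ has relative entropy at most $Cr$ with respect to $P_{\kappa^{(\ell)}}$. Hence $J(\kappa^{(\ell+1)}|\kappa^{(\ell)})\le Cr$.

Set

$$
f_{\ell+1}(x)=\delta^{-1}K_{\ell+1}^{1/2}\,F\big(v_\ell(x),u(x)\big).
$$

Lemma A.1(i), with the coefficient $\varepsilon a(b)$, gives $\|f_{\ell+1}\|^2_{\kappa^{(\ell+1)}}\le CK_{\ell+1}$. By Lemma B.2, $f_{\ell+1}(x)$ has the sign of $f_\ell(x)$, and $|f_\ell|\le|f_{\ell+1}|\le C|f_\ell|$. It is also a continuous odd function of $\varphi_s(x)$.

The new variance $v_{\ell+1}(x)=\mathbb E\sigma(g(x))^2$ is at most $C(2+V_\ell)$, and it is a continuous function of $(v_\ell(x),|u(x)|)$. This completes the induction.

Take $h_s=Af_k$. By (4.1), $A^2K_k\le r$. Every term in (2.1) is therefore at most $Cr$. ∎

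### B.3 Proof of Theorem 4.3

*Part (a).* Take

$$
N=M,\qquad A=B+2\sqrt{\log m},\qquad r=(A^2M^{d+3})^{1/(k+\eta)}\le A\,m^\alpha .
$$

Since $\alpha<1$, condition (4.1) holds for large $m$. On the event (A.4), $|y|_\infty\le A$. At the center $x_q$ of a cell we have $h_s(x_q)=A\Psi(x_q,s_q)$. The intermediate value theorem gives $s$ with $h_s=y$.

Thus $I(y)\le Cr\le m^\alpha\log m$ for large $m$. Comparing $\hat h$ with $y$ in (2.2) yields, at every temperature,

$$
|y-\hat h|^2\le2T\,m^\alpha\log m.\tag{B.2}
$$

At $T=1$ this is $o(m)$. Since $|\xi|^2/m\to1$ in probability, so does $\operatorname{err}(\hat h)$.

For a rectifier with $k=1$ and $d\ge4$, the same proof applies with $\eta=1$ and exponent $(d+3)/(2d)<1$.

*Part (b).* We prove a more general estimate, which is also needed in Appendix C.

**Lemma B.3** (Partial fitting). *Let $\eta$ be a value for which Theorem 4.2 holds, and suppose that $D=2d+3-d(k+\eta)$ is at least $d$. For $f=0$ and $T=1$, with high probability,*

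$$
\langle\xi,\hat h\rangle\ge c\,m^{d/D}.
$$

*Proof.* Let $c_0,c_2\in(0,1)$ be small constants, fixed below. Let $N$ be the largest power of two with $N^D\le c_2^{k+\eta}m$. Then $N\le M$ and $N\to\infty$. Put

$$
r=c_2N^d,\qquad A=c_0\sqrt{N^d/m}.
$$

Condition (4.1) holds for large $m$.

The deterministic vectors $\Phi_q(x)=\Psi(x,\Omega_q(x))$ have disjoint supports, and

$$
2^{-d}m/N^d\le|\Phi_q|^2\le Cm/N^d .
$$

Choose $s_q=\operatorname{sign}\langle\xi,\Phi_q\rangle$. Since $\Psi$ is odd, $h_s=A\sum_qs_q\Phi_q$. The variables $\langle\xi,\Phi_q\rangle/|\Phi_q|$ are independent standard Gaussians. By the law of large numbers, with high probability,

$$
\langle\xi,h_s\rangle-\tfrac12|h_s|^2-I(h_s)\ge(c\,c_0-Cc_0^2-Cc_2)N^d ,
$$

where $c$ and $C$ do not depend on $c_0,c_2$. Choose $c_0$ and then $c_2$ so that the bracket is positive.

For $f=0$, the predictor $\hat h$ maximizes $\langle\xi,h\rangle-\frac12|h|^2-I(h)$. The last two terms are nonpositive, so the lemma follows. ∎

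For $(d,k)=(1,3)$ we have $D=d$. The same is true for a rectifier with $(d,k)=(3,1)$ and $\eta=1$. In both cases $|\hat h|\ge cm/|\xi|\ge c\sqrt m$. This proves (b), and also the rectifier entry at $(3,1)$ in Theorem 4.5. ∎

### B.4 Proof of Corollary 4.4

Let $E_0=[0,1]^d$. Suppose $E_{j-1}$ is a union of congruent cubes with dyadic corners. Choose a power of two $N_j$ so large that $E_{j-1}$ is a union of $N_j$-cells, and their number $m_j=\operatorname{vol}(E_{j-1})N_j^d$ satisfies

$$
m_j\ge jN_j^{d\alpha}\log N_j,\qquad m_j\ge j .
$$

This is possible because $\alpha<1$. Replace each of these cells by a concentric cube, whose side is a power of two no larger than

$$
\min\big\{1/(2N_j),\ m_j^{-(k+1)/2}/j\big\}.
$$

Call these cubes *clusters*, and let $E_j$ be their union. There is a probability measure $\mu$ on $\bigcap_jE_j$ that gives each cluster of stage $j$ mass $1/m_j$.

Take $m=m_j$ samples. Let $n_q$ be the number of samples in cluster $q$. If $n_q>0$, let $\bar y_q$ be their mean label and $x_q$ one of their inputs. With high probability, $|y|^2\le2m$ and $|y|_\infty\le A:=2\sqrt{\log m}$.

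Apply Theorem 4.2 with $N=N_j$ and $r=(A^2N^{d+3})^{1/(k+\eta)}=o(m)$. As in the proof of Theorem 4.3(a), we obtain a function $h$ with $h(x_q)=\bar y_q$ for every occupied cluster. Its rate is $o(m)$ on every finite input set.

Comparison with zero shows that $\hat h$ has rate at most $m$ on each set $\{x_1,\dots,x_m,x\}$. By (A.3), throughout each occupied cluster, both $h$ and $\hat h$ are within $C/j$ of their values at $x_q$.

Let $W$ be the sum of squared deviations of the labels from their cluster means. Comparing the objectives of $\hat h$ and $h$ gives

$$
W+\sum_qn_q\big(\bar y_q-\hat h(x_q)\big)^2\le W+o(m).
$$

The number of clusters with $n_q=1$ is $(e^{-1}+o(1))m$ in probability. The sum of $\bar y_q^2$ over these clusters has the same asymptotics, since the labels are independent of the inputs. Each cluster has mass $1/m$. Hence $\int\hat h^2d\mu\ge e^{-1}-o(1)$ in probability, and $e^{-1}>1/3$. ∎

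## Appendix C. Matching upper bounds

### C.1 Proof of Proposition 4.1

Let $\kappa=\kappa_0+1$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The squared bias is

$$
|(\kappa+\mathrm{Id})^{-1}f|^2\le\tfrac14\|f\|_\kappa^2 .
$$

The total variance is at most $\sum_i\min\{1,\lambda_i\}$. By (A.1) with $R=1$, approximation by constants on $N$-cells gives $\operatorname{tr}((\mathrm{Id}-\Pi_N)\kappa)\le CmN^{-2}$. This trace bounds the sum of the eigenvalues beyond the rank of $\Pi_N$.

The variance is therefore at most $C(N^d+mN^{-2})$. Take $N$ of order $m^{1/(d+2)}$ and divide by $m$. ∎

### C.2 Correlation with the noise

**Lemma C.1.** *With high probability, for every power of two $N$ and all $h,R$ with $I(h)+2\le R$,*

$$
|\langle\xi-\Pi_N\xi,h\rangle|\le C\sqrt m\,(\log m)\,\Gamma(R,N),
$$

*in each of the following cases.*

*(a) $k=1$, $\sigma'$ has bounded variation, and $\Gamma=RN^{-3/2}$.*

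*(b) $k=1$, $\sigma$ is a sigmoid, and $\Gamma=(R/N)^{1/2}$.*

*(c) $d=1$, $k=2$, $\sigma'$ has bounded variation, and $\Gamma=(R/N)^{3/2}+R/N$.*

*Proof.* Put $\lambda=\xi-\Pi_N\xi$, which annihilates affine functions. We may assume $N<M$. When $\sigma'$ has bounded variation,

$$
\sigma(z)=\sigma(0)+\sigma'(-\infty)z+\int\big((z-t)_+-(-t)_+\big)\,d\sigma'(t).\tag{C.1}
$$

*(a)* A hyperplane meets at most $CN^{d-1}$ of the $N$-cells. Hence, for a unit vector $w$,

$$
\big|(\mathrm{Id}-\Pi_N)(w\cdot x-t)_+\big|^2\le CN^{d-1}\cdot\frac m{N^d}\cdot\frac1{N^2}=CmN^{-3}.
$$

Only $|t|\le\sqrt d$ matters, since otherwise the function is affine on the cube. Take a union bound over $N$ and over an $m^{-3}$-net of pairs $(w,t)$. With high probability, uniformly in $N$, $w$ and $t$,

$$
|\langle\lambda,(w\cdot x-t)_+\rangle|\le C\sqrt{m\log m}\,N^{-3/2}.
$$

Fix such a $\xi$. By (C.1), for arbitrary $w$ and $b$,

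$$
|\langle\lambda,\sigma(w\cdot x+b)\rangle|\le C|w|\sqrt{m\log m}\,N^{-3/2}.
$$

Lemma A.2 gives $\lambda^\top\kappa^{(1)}\lambda\le CR\,m(\log m)N^{-3}$ for every $R$-bounded chain. Now use (A.2).

*(b)* Half-spaces cut at most $Cm^{d+1}$ distinct subsets from the grid. For each of their indicators $H$, the same count of cells gives $|(\mathrm{Id}-\Pi_N)H|^2\le Cm/N$. With high probability, uniformly in $N$ and $H$,

$$
|\langle\lambda,H\rangle|\le C\sqrt{m\log m/N}.
$$

Since $\sigma(z)=\sigma(-\infty)+\int\mathbf 1_{z>t}\,\sigma'(t)\,dt$ with $\sigma'\in L^1$, the same bound holds for $\langle\lambda,\sigma(w\cdot x+b)\rangle$. Apply Lemma A.2 with a deterministic bound, and then (A.2).

*(c)* For a vector $g$ on the grid, let $g_i'=m(g(x_{i+1})-g(x_i))$ be its slopes. Define the seminorm

$$
\nu_N(g)=\max_i|g_i'|+\max\sum_j\operatorname{osc}_{I_j}g' .
$$

The second maximum is over families of at most $N$ disjoint intervals $I_j$ of indices, and osc means maximum minus minimum. This seminorm vanishes on constants. It is the maximum of a symmetric family of at most $2m^{2N+1}$ linear functionals.

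*Stability under the activation.* We claim that $\nu_N(g_+)\le5\nu_N(g)$. Each slope of $g_+$ lies between zero and the corresponding slope of $g$. On an interval where $g$ does not take both strict signs, the oscillation of the slopes does not increase.

Let $I_1,\dots,I_p$ be the remaining intervals, in order. On $I_j$, the slopes of $g_+$ oscillate by at most $2\max_{I_j}|g'|$. For $j<p$, the vector $g$ takes both signs on the grid points spanned by $I_j$, and again on those spanned by $I_{j+1}$. Thus $g'$ takes both signs on the smallest interval $H_j$ containing $I_j\cup I_{j+1}$. It follows that

$$
\max_{I_j}|g'|\le\operatorname{osc}_{H_j}g' .
$$

The $H_j$ with odd $j$ are disjoint, as are those with even $j$. Bounding the contribution of $I_p$ by $2\max_i|g'_i|$ proves the claim. By (C.1), we obtain $\nu_N(\sigma(g))\le C\nu_N(g)$.

*Propagation through two layers.* Fix an $R$-bounded chain. Let $\rho_\ell^2$ be the maximum of $\psi^\top\kappa^{(\ell)}\psi$ over the functionals $\psi$ defining $\nu_N$.

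Under $P_{\kappa^{(0)}}$, the vector $g$ is affine and $\nu_N(g)$ is the absolute value of a standard Gaussian. Stability and Lemma A.2 give $\rho_1^2\le CR$.

Under $P_{\kappa^{(1)}}$, a union bound over the functionals gives

$$
\mathbb P\Big(\nu_N(g)>C\sqrt R\,\big(\sqrt{N\log m}+t\big)\Big)\le e^{-t^2/2}\qquad(t\ge0).
$$

Consequently $\nu_N(g)\le C\sqrt{RN\log m}+C\sqrt R\,Z$ with $\mathbb Ee^{Z^2}\le2$. Stability and Lemma A.2 now give $\rho_2^2\le CR(N\log m+R)$. By (A.2),

$$
\nu_N(h)\le C\big(R^{3/2}+R\sqrt{N\log m}\big).\tag{C.2}
$$

*Summation over scales.* Write $\lambda=\sum_{N'}(\Pi_{2N'}-\Pi_{N'})\xi$, summing over powers of two with $N\le N'<M$. Let $\lambda_q$ be the restriction of a summand to an $N'$-cell $q$. It is a standard Gaussian vector in a subspace of dimension at most four, orthogonal to affine functions on $q$. With high probability, all the $\lambda_q$ have norm at most $C\sqrt{\log m}$.

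On $q$, the Euclidean distance from $h$ to the affine functions is at most $\sqrt{m/N'}\,(N')^{-1}\operatorname{osc}_qh'$. Therefore

$$
|\langle\lambda,h\rangle|\le C\sqrt{m\log m}\sum_{N'\ge N}(N')^{-3/2}\,\nu_{N'}(h).
$$

Insert (C.2) and sum the two geometric series. ∎

### C.3 Proof of Theorem 4.5

The entries "$\ge c$" and "$\to1$" were proved in Appendix B.3. For the other entries we use Lemma C.1 as follows. The exponent $\gamma<1$ is chosen so that $\Gamma(R,R^{1/d})$ is of order $R^\gamma$, and $S$ solves $S=\sqrt m\,S^\gamma$.

| Setting | Case | $\gamma$ | $S$ |
|---|---|---|---|
| $(1,1)$, or rectifier with $(2,1)$ | (a) | $1-\frac3{2d}$ | $m^{d/3}$ |
| Sigmoid, $d\ge2$, $k=1$ | (b) | $\frac{d-1}{2d}$ | $m^{d/(d+1)}$ |
| $(1,2)$ | (c) | $0$ | $m^{1/2}$ |

In each row, $S/m$ is the claimed error. Also $S=m^{d/D}$ in the notation of Lemma B.3.

*Upper bound.* Put $R=I(\hat h)+B+2$. In (A.5), split $\xi$ into $\Pi_N\xi$ and its complement. Apply (A.4) to the first part, and Lemma C.1 to both $\hat h$ and $f$ for the second. For every power of two $N$,

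$$
\tfrac14|e|^2+R\le C_1N^d\log m+C\sqrt m\,(\log m)\,\Gamma(R,N).\tag{C.3}
$$

If $R\ge2C_1\log m$, choose the largest $N$ with $C_1N^d\log m\le R/2$. Then $R\lesssim\sqrt m\,R^\gamma$, so $R\lesssim S$. The same conclusion is immediate if $R<2C_1\log m$.

Now use (C.3) again, with $N$ of order $S^{1/d}$. This gives $|e|^2\lesssim S$.

*Lower bound.* Let $f=0$. Lemmas B.3 and C.1 give

$$
cS\le\langle\xi,\hat h\rangle\le C\sqrt{N^d\log m}\,|\hat h|+C\sqrt m\,(\log m)\,\Gamma(R,N).
$$

We have shown that $R\lesssim S$, and $\Gamma$ decreases at least as fast as $N^{-1/2}$. Take $N$ of order $S^{1/d}(\log m)^{C'}$, with $C'$ large enough that the last term is at most $cS/2$. Then $|\hat h|^2\gtrsim S$. ∎

## Appendix D. Arbitrary temperatures

**Proof of Theorem 4.6(a).** By (A.3), $|f|_\infty\le C$. Work on the event where (A.4) holds, $I(y)\le m^\alpha\log m$, and $|\langle\xi,f\rangle|\le\sqrt{m\log m}$. This event has high probability and does not depend on $T$. Put

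$$
T_0=\frac{m^{1-\alpha}}{16\log m}.
$$

If $T\le T_0$, then (B.2) gives $|y-\hat h|^2\le m/8$. Since $|\xi|^2\ge m/2$, the error is at least $1/8$.

Now let $T>T_0$. Suppose that $\sqrt m\,|e|\le c_3T_0$ for a small constant $c_3\le1/2$. Then $|e|^2=o(m)$, so $|\hat h|^2\ge m/(4B)$ for large $m$. Moreover, (A.5) gives $I(\hat h)\le B+1$.

Every chain whose value in (2.1) is within one of $I(\hat h)$ is $(B+3)$-bounded. By (A.1), every such chain satisfies

$$
\|\hat h\|^2_{\kappa^{(k)}+1}\ge|\hat h|_\infty^2/C\ge2c_4,
$$

where $c_4>0$ does not depend on $c_3$. Evaluate (2.1) for $(1-t)\hat h$ along a minimizing sequence of these chains. This gives

$$
I((1-t)\hat h)\le I(\hat h)-c_4t\qquad(0\le t\le1).
$$

Compare $\hat h$ with $(1-t)\hat h$ in (2.2), and let $t\downarrow0$. We obtain

$$
c_4T\le\langle y-\hat h,\hat h\rangle=\langle\xi,f\rangle+\langle\xi-f,e\rangle-|e|^2\le\sqrt{m\log m}+Cc_3T_0 .
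$$

Since $\alpha<1/2$, we have $\sqrt{m\log m}=o(T_0)$. For small $c_3$, the last display contradicts $T>T_0$. Thus $\operatorname{err}(\hat h)\ge c_3^2T_0^2/m^2$, as claimed. ∎

**Proof of Theorem 4.6(b).** By (A.4) and (A.5), $I(\hat h)\le B+m/T=B+m^\tau$. Then (A.3) shows that $e$ has Lipschitz constant at most $Cm^{\tau(k+1)/2}$. Approximating $e$ by constants on $N$-cells gives

$$
\langle\xi,e\rangle\le C\sqrt{N^d\log m}\,|e|+Cm^{1+\tau(k+1)/2}/N .
$$

Take $N$ of order $m^{1/(d+1)}$ and substitute into (A.5):

$$
\operatorname{err}(\hat h)\le C\Big(m^{-\tau}+m^{-1/(d+1)}\log m+m^{\tau(k+1)/2-1/(d+1)}\Big).
$$

The last exponent equals $-\tau$, and $\tau<1/(d+1)$. Hence $\operatorname{err}(\hat h)\le Cm^{-\tau}$. ∎
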